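\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Size-Independent Settling Times for Exact Spectrum Access Equilibria on Polynomial-Growth Networks with Random Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Huang modeled channel and location selection with spatial reuse as a potential game, and proposed distributed algorithms with asymptotic guarantees. We give a learning mechanism for this game with a finite-time guarantee that does not depend on the number of users $N$. The users share a slot clock, exchange no messages, and observe only their own random throughputs. On every network, the actions to which they commit almost surely reach an exact pure Nash equilibrium in finite time. Suppose in addition that the interference graph has polynomial growth, that the model parameters have known bounds, and that near-ties in payoffs are unlikely and independent across users, as they are for independent mean rates with bounded densities. Then, outside an event of prescribed probability $\delta$, any given user changes its committed action after slot $t$ with probability $\tilde O(\sqrt{\log(1/\delta)/t})$, uniformly in $N$. The exponent $1/2$ is optimal even for an isolated user. Under the same assumptions, better response dynamics can keep half of the users waiting for $N/4$ steps.
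\end{abstract}

\section{Introduction}

Wireless users that are far apart can transmit on the same channel. A user in a large network therefore competes with only a few others, and one would like its learning time to depend on its neighborhood alone. The difficulty is that one change of channel can provoke another, and such a chain can cross the whole network.

Chen and Huang in \cite{CH} formulated random access with spatial reuse as a game and proved that it has a weighted potential. Their Theorem~2 asserts that a reinforcement rule for channel selection converges asymptotically to a Nash equilibrium. Their Theorem~6 treats channels and locations together, assuming separated time scales and a temperature parameter that tends to infinity. Neither result has a rate. Cohen \emph{et al.} in \cite{CNS} proved finite convergence of best responses in a multi-channel extension, with exactly known success probabilities.

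Bounds on the convergence time are available for related potential games, but they grow with the number of players $N$. Penna and Viennot in \cite{PV} obtained a bound linear in $N$ for parallel better responses with bounded integer potentials. Els\"asser and Tscheuschner in \cite{ET} and Giannakopoulos \emph{et al.} in \cite{GGM} obtained polynomial bounds for exact equilibria on bounded-degree graphs with randomly perturbed payoffs. Maddux \emph{et al.} in \cite{MOK} allowed noisy payoffs in log-linear learning, with a bound that is exponential in $N$ for general potential games. Balliu \emph{et al.} in \cite{Balliu} computed local optima on every bounded-degree graph in $O(\log^6N)$ rounds. Their algorithm uses messages of unbounded size, exact payoffs, and a constant lower bound on each improvement.

Some guarantees free of $N$ are also known. Babichenko and Tamuz in \cite{BT}, building on \cite{TT}, bounded the number of fixed-size improvements that a player can make on a slowly growing graph. This does not bound the time of the last one. Hutchcroft \emph{et al.} in \cite{HRT} controlled local averages of logit dynamics on a time scale independent of the graph size. To our knowledge, no earlier result for these games bounds, independently of $N$, the time at which a player takes its final action in an exact equilibrium.

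We prove such a bound for the joint channel and location game of \cite{CH}. Each user holds a \emph{committed action} and tests other actions with a probability that tends to zero. Our contributions are the following.
\begin{itemize}
\item \emph{Exact convergence}: On every network, the committed actions almost surely reach a pure Nash equilibrium in finite time. No limit of temperatures or time scales is taken.
\item \emph{Size-independent settling time}: Assume polynomial growth, known parameter bounds, and independent, unlikely near-ties (Assumptions \ref{a1}--\ref{a3}). Outside an event of probability $\delta$, the time of a user's last change has tail $\tilde O(\sqrt{\log(1/\delta)/t})$, uniformly in $N$ and in the initial profile. For fixed $\delta$, the whole network settles in $\tilde O(N^2)$ slots with probability at least $1-2\delta$.
\item \emph{Matching lower bounds}: Under the same assumptions, no algorithm improves $t^{-1/2}$ or $N^2$ in the worst case, even a centralized one. Better response dynamics admit no size-independent bound.
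\end{itemize}
Here $\tilde O$ hides logarithmic factors and a very large constant. The results concern scaling, and we do not claim that our parameter values are practical.

Several ideas are borrowed. From Balliu \emph{et al.} \cite{Balliu} we take the plan of preventing long chains by first making group improvements, with a required gain per member that rises between phases. Jung \emph{et al.} in \cite{JKS} used random local optimization on graphs of polynomial growth to approximate a global maximum. Exponentially weighted potentials come from \cite{TT,BT}, and maximization with a distance penalty from Ekeland \cite{Ek}. Our update rules adapt log-linear learning \cite{Blume,MS} and payoff-based experimentation \cite{MYAS}. The main new step is Lemma~\ref{lem:stage1}. It shows that after a constant time without communication, any given set of users is exponentially unlikely, in its size, to have a large joint improvement left. We use this to confine all later better responses, however small their gains.

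Section~\ref{sec:model} describes the model and Section~\ref{sec:mech} the mechanism. Section~\ref{sec:conv} analyzes its convergence, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{System Model}\label{sec:model}

We use the model of \cite{CH}, with users $\N=\{1,\dots,N\}$, a finite channel set $\mathcal M$, and a common slot clock.
\begin{itemize}
\item \emph{Actions}: User $n$ selects a location and a channel, $x_n=(d_n,a_n)\in\X_n=\triangle_n\times\mathcal M$, where $\triangle_n$ is finite. Fixed locations are the case $|\triangle_n|=1$. A user can travel between any two of its locations, possibly by several short moves, within a known constant number of slots.
\item \emph{Channel states}: The idle indicators $S_m(t)$ of the channels are independent, irreducible and aperiodic two-state Markov chains with stationary means $\theta_m$. All users face the same channel states.
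\item \emph{Contention}: User $n$ contends for its channel, when it is idle, with probability $p_n\in(0,1)$. Let $I_{ni}(x_n,x_i)$ be $1$ if users $n$ and $i$ are within range and on the same channel, and $0$ otherwise. A contending user $n$ succeeds if no user $i$ with $I_{ni}=1$ contends.
\item \emph{Rates}: A success on channel $m$ at location $d$ yields a nonnegative random rate with mean $B^n_{m,d}>0$ and finite variance. Rates and contention decisions are i.i.d.\ over slots, and independent across users, of each other, and of the channel states.
\end{itemize}
Put $w_n=-\log(1-p_n)$ and $h_n(x_n)=\log(\theta_{a_n}B^n_{a_n,d_n}p_n)$. The utility of user $n$ is the logarithm of its long-run throughput $Q_n$,
\[
U_n(\x)=\log Q_n(\x)=h_n(x_n)-\sum_{i\ne n}w_iI_{ni}(x_n,x_i).
\]
A pure Nash equilibrium is a profile in which no user can raise its utility by changing its own action. As in \cite[Lemma 7]{CH}, a change by user $n$ alone alters the potential
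\[
\Phi(\x)=\sum_nw_nh_n(x_n)-\sum_{n<i}w_nw_iI_{ni}(x_n,x_i)
\]
by $w_n$ times the change in $U_n$.

The \textbf{interference graph} $G$ joins $n$ and $i$ if $I_{ni}$ is not identically zero. Let $\B(n,r)$ be the ball of radius $r$ around $n$ in $G$. Our time bound needs three assumptions, whose constants are known to the users. The users do not know $N$, $G$, the availabilities or the mean rates.

\begin{asm}[Polynomial growth]\label{a1}
Each user has at most $A$ actions and at most $D$ neighbors, where $D\ge1$. Moreover, $|\B(n,r)|\le v(r)\triangleq g(r+1)^\kappa$ for all $n$ and $r$, where $g,\kappa\ge1$.
\end{asm}
The growth condition holds in the plane with $\kappa=2$ if each user stays within a bounded distance of a home point and the number of home points in a unit disc is bounded.

\begin{asm}[Bounded parameters]\label{a2}
We have $0<p_{\min}\le p_n\le p_{\max}<1$ and $\theta_m\ge\theta_{\min}>0$. The second eigenvalue of each channel chain has modulus at most $1-\omega<1$. Each rate has mean at least $B_{\min}>0$ and second moment at most $B_{\max}^2$.
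\end{asm}

Let $w_{\min},w_{\max}$ be the weights that correspond to $p_{\min},p_{\max}$. We normalize by
\[
J=w_{\max}\Big(\log\frac{B_{\max}}{\theta_{\min}B_{\min}}+Dw_{\max}\Big),\qquad u_n=\frac{w_nU_n}{J},\qquad F=\frac\Phi J .
\]
Then $F$ is an exact potential for the payoffs $u_n$. Under Assumptions \ref{a1} and \ref{a2} it has the form
\begin{equation}\label{eq:F}
F(\x)=\sum_nf_n(x_n)+\sum_{\{n,i\}\in G}f_{ni}(x_n,x_i),\qquad \operatorname{osc}f_n+\sum_{i\sim n}\operatorname{osc}f_{ni}\le1,
\end{equation}
where $\operatorname{osc}$ is the maximum minus the minimum. In particular, one user can change $F$ by at most $1$.

The \textbf{gap} $\gamma_n$ is the smallest nonzero value of $|u_n(x_n',x_{-n})-u_n(x_n,x_{-n})|$ over all profiles and actions, or $1$ if there is none. By (\ref{eq:F}), $\gamma_n\le1$.

\begin{asm}[Unlikely near-ties]\label{a3}
The rate distributions are drawn before play, independently of the channel states and of the users' random choices. The resulting gaps are independent, and $\Pr\{\gamma_n\le z\}\le\phi z$ for all $n$ and $z>0$, where $\phi\ge1$.
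\end{asm}

For example, let the numbers $\log B^n_{m,d}$ be independent with densities at most $\phi_0$. For a pair of actions, the difference in interference takes at most $3^D$ values. A union bound gives Assumption~\ref{a3} with $\phi=\max\{1,A^23^D\phi_0J/w_{\min}\}$. The smallest gap in such a network can be of order $1/N$. The assumption also covers every deterministic instance whose gaps are at least $1/\phi$.

\section{Distributed Learning Mechanism}\label{sec:mech}

\subsection{Payoff Estimation}

Time is divided into \textbf{frames} according to a fixed schedule. A frame of \emph{order} $k\ge1$ and \emph{accuracy} $\zeta\in(0,1]$ has $L=k^3L_0$ periods of $\lceil C_0k^2/\zeta^2\rceil$ slots each. We write $\eta=2^{-D-4}/k$. Slots for travel are inserted between periods and ignored in all estimates.

In each period, user $n$ tosses a fair coin and plays one action. Its \emph{estimate} is $w_n/J$ times the logarithm of its average throughput in the period. We set $\log0=-\infty$, and a test involving an undefined difference fails.

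In the analysis, all random variables are drawn in advance, whether or not they are used. A period is \emph{inaccurate} for $n$ if some joint action of $\B(n,1)$, had it been played, would have given $n$ an estimate farther than $\zeta$ from $u_n$. A frame is \textbf{faulty} for $n$ if more than $3\eta L$ periods are inaccurate for $n$, or if some outcome of the fair coins of $\B(n,1)$ occurs in fewer than $7\eta L$ periods. These notions do not depend on the actions actually played. Let
\[
\sigma_k=2^{D+2}\exp(-2^{-2D-9}kL_0).
\]

\begin{lem}\label{lem:frame}
Under Assumptions \ref{a1} and \ref{a2}, a sufficiently large constant $C_0$ has the following property. For each frame of order $k$ there is an event, determined by the channel states alone, of probability at least $1-\sigma_k$. Given any channel-state sequence in this event, the frame is faulty for any given user with probability at most $\sigma_k$.
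\end{lem}

See Appendix~\ref{app:frame} for the proof. We let $\Omega$ be the intersection of these events over all frames.

\subsection{The Two Stages}

The mechanism is Algorithm~\ref{alg}. In each round of Stage~I, a sparse random set of users performs noisy updates, with a cost for leaving the actions held at the start of the round. This lets small groups find joint improvements without communicating. In Stage~II, a user adopts a trial action only if it does better against every combination of its neighbors' committed and trial actions. Each epoch spends about the same time on every level of accuracy, so the users need not know their gaps.

\begin{algorithm}[t]
\caption{Distributed learning for user $n$, from any committed action $x_n$}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Stage I} (all frames have order $1$ and accuracy $\zeta_0$)
\For{phase $j=1,\dots,P$, and each of its $T$ rounds}
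\State \textbf{set} $z_n=x_n$, and become \emph{active} for this round with probability $q$.
\For{each of $H$ steps}
\State \textbf{play} $x_n$ for one frame, and let $\hat u$ be the median estimate.
\State if active, with probability $\pi$ \textbf{draw} a uniform trial action $x_n'\in\X_n$.
\State \textbf{play} $x_n'$ (or $x_n$, without a trial) for one frame, with median estimate $\hat u'$.
\State after a trial, \textbf{draw} $\Xi\sim\mathrm{Exp}(1)$, and \textbf{set} $x_n=x_n'$ if
\begin{equation}\label{eq:test}
\hat u'-\hat u-c_j\big(\mathbf 1_{\{x_n'\ne z_n\}}-\mathbf 1_{\{x_n\ne z_n\}}\big)+\Xi/\beta\ge0 .
\end{equation}
\EndFor
\EndFor
\Statex \textbf{Stage II}
\For{epoch $k=1,2,\dots$, level $j=1,\dots,k$, and each of its $4^{k-j}$ rounds}
\State with probability $1/(k+1)$, \textbf{draw} a uniform trial action $x_n'\in\X_n$.
\State \textbf{run} one frame of order $k$ and accuracy $\zeta=2^{-j}$. Play $x_n'$ in a period if there is a trial and the coin shows heads. Play $x_n$ otherwise.
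\State after a trial, \textbf{discard} the $\lfloor3\eta L\rfloor$ smallest heads estimates and the $\lfloor3\eta L\rfloor$ largest tails estimates. \textbf{Set} $x_n=x_n'$ if estimates of both kinds remain, and each remaining heads estimate exceeds each remaining tails estimate by more than $2\zeta$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Choice of Parameters}\label{sec:param}

Fix $0<\eps\le1/(100\phi D^2)$ and $0<\delta\le1/2$. We choose the parameters in the following order. None of them depends on $N$, and only $L_0$ depends on $\delta$.
\begin{enumerate}
\item Choose an integer $P\ge1$ such that $2^{-P}Z\le\eps/8$, where
\[
\alpha=\frac{\eps}{32P},\qquad Z=\sum_{r\ge0}v(r)(1+\alpha)^{-r}.
\]
This is possible because $Z=O(\alpha^{-\kappa-1})$ is polynomial in $P$. Put $c_j=(15j-3)\alpha$.
\item Choose an integer $R$ with $(1+\alpha/2)^R>v(R)$, and put $K_0=\lceil v(R)\rceil$.
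\item Put $s=128/\eps^2$, $q=e^{-s}/(2D^2)$ and $\rho=q^{(D+1)K_0}/\big(2^{K_0+1}v(2K_0)\big)$.
\item Put $T=\lceil16(Z/\alpha+3/\eps+P)/(\rho\eps)\rceil$, and choose an integer $K$ with $2^K\ge2PTZ$.
\item Take $C_0$ from Lemma~\ref{lem:frame}, and take $\beta,\pi,H,\zeta_0$ from Lemma~\ref{lem:cluster} below.
\item Put $\chi=D^2+1$. Let $L_0$ be the least integer such that $\sigma_k\le16^{-k}$ for all $k$ and
\[
\sigma\triangleq2PTH\sigma_1+\sum_{k\ge1}4^k\sigma_k\le\min\big\{\delta,\ Z^{-1}e^{-sK2^K\chi}\big\}.
\]
\end{enumerate}
Thus $L_0=O(\log(1/\delta))$. Stage~I has $2PTH$ frames and epoch $k$ has at most $4^k$, so $\Pr\{\Omega\}\ge1-\delta$.

\section{Dynamics and Convergence}\label{sec:conv}

Lemmas \ref{lem:cluster}--\ref{lem:stage1} use Assumptions \ref{a1} and \ref{a2}. Their probabilities are conditional on arbitrary fixed rate distributions and an arbitrary fixed channel-state sequence in $\Omega$. For a function $\psi$ on users, we write $\psi(Y)=\sum_{n\in Y}\psi(n)$.

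\subsection{Dynamics of Stage I}

Consider a round with cost $c=c_j$ that starts from the profile $\x$. A \textbf{cluster} is a connected component of the active users in $G$. For a set $\Cl$ of users and a profile $\y$ that agrees with $\x$ outside $\Cl$, define
\[
\Psi_{\Cl}(\y)=F(\y)-c\,|\{n:y_n\ne x_n\}| .
\]
A cluster $\Cl$ \emph{succeeds} if its actions at the end of the round, combined with $\x$ elsewhere, maximize $\Psi_{\Cl}$ to within $\alpha$. Otherwise it \emph{fails}.

\begin{lem}\label{lem:cluster}
There are $\beta,\pi,H,\zeta_0$, depending only on $K,\alpha,A$, with the following property. Condition on the history before a round and on its active set. Each cluster of at most $K$ users is \emph{safe} with probability at least $1-2^{-K}$, where safety is an event determined by its members' trial draws and variables $\Xi$ in that round. A safe cluster succeeds unless a frame of the round is faulty for one of its members.
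\end{lem}

Appendix~\ref{app:cluster} proves this by comparison with a Metropolis chain. Clusters with more than $K$ users are counted as unsafe.

To measure progress near a nonempty set $W\subseteq\N$, let $\psi(n)=(1+\alpha)^{-\operatorname{dist}(n,W)}$, with $\psi(n)=0$ at infinite distance. Then $\psi(\N)\le Z|W|$. For $\lambda\ge0$ define
\begin{align*}
F_\psi(\x)&=\sum_n\psi(n)f_n(x_n)+\sum_{\{n,i\}\in G}\min\{\psi(n),\psi(i)\}f_{ni}(x_n,x_i),\\
d_\psi(\x,\y)&=\psi(\{n:x_n\ne y_n\}),\\
V_\lambda(\x)&=\max_{\y}\big\{F_\psi(\y)-F_\psi(\x)-\lambda d_\psi(\x,\y)\big\}.
\end{align*}
So $V_\lambda$ is the gain still available near $W$ when each change costs $\lambda$. By (\ref{eq:F}),
\begin{equation}\label{eq:lip}
|F_\psi(\y)-F_\psi(\x)|\le d_\psi(\x,\y),\qquad 0\le V_\lambda(\x)\le Z|W| .
\end{equation}

\begin{lem}\label{lem:round}
Let a round with cost $c$ lead from $\x$ to $\x'$. Let $\mu=d_\psi(\x,\x')$, and let $\xi$ be the total $\psi$-weight of the clusters that fail. Then, for all $\lambda\ge0$,
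\begin{gather}
V_\lambda(\x')\le V_\lambda(\x)+(\lambda-c+2\alpha)\mu+2\xi,\label{eq:drift}\\
\E\big[e^{-\mu-\xi}\mid\text{history before the round}\big]\le e^{-\rho V_{c+3\alpha}(\x)}.\label{eq:progress}
\end{gather}
\end{lem}

The proof appears in Appendix~\ref{app:round}. Now let $\x^0$ be the profile at the end of Stage~I, and let
\[
\Gamma(W)=\max\{F(\y)-F(\x^0):\ y_n=x^0_n\text{ for all }n\notin W\}
\]
be the largest gain in potential that $W$ can achieve jointly.

\begin{lem}\label{lem:stage1}
For every initial profile and every nonempty $W\subseteq\N$,
\[
\Pr\{\Gamma(W)>\eps|W|\}\le e^{-|W|/\eps}.
\]
\end{lem}

We prove this in Appendix~\ref{app:stage1} by using (\ref{eq:drift}) twice in each phase. With $\lambda$ below the cost, it limits the total movement. By (\ref{eq:progress}), the quantity $V_{c+3\alpha}$ is then small at some moment of the phase. With $\lambda=c+3\alpha$, it shows that this quantity recovers at most half of the value left by the preceding phase. That moment may differ from one set $W$ to another, and no user has to detect it.

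\subsection{Dynamics of Stage II}

The next lemma needs none of Assumptions \ref{a1}--\ref{a3}.

\begin{lem}\label{lem:test}
Suppose that user $n$ draws a trial action in a round of Stage~II whose frame is not faulty for $n$.
\begin{enumerate}
\item[(a)] If $n$ adopts the trial, then the trial is strictly better than its old action against every profile in which each neighbor plays its committed or its trial action.
\item[(b)] If no neighbor draws a trial, and the trial raises $u_n$ by more than $4\zeta$, then $n$ adopts it.
\end{enumerate}
\end{lem}

See Appendix~\ref{app:test}. We may therefore carry out the changes of a round one at a time. A change made by $n$ in a frame that is not faulty for $n$ then raises $F$ by at least $\gamma_n$.

Call a user a \textbf{mover} if it ever changes its committed action in Stage~II.

\begin{lem}\label{lem:movers}
Under Assumptions \ref{a1}--\ref{a3}, and conditionally on $\Omega$, a given user belongs to a connected set of more than $k$ movers with probability at most $8^{-k}$.
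\end{lem}

Here the probability includes the draw of the rate distributions. The proof, in Appendix~\ref{app:movers}, counts connected sets in the manner of Peierls. A component of movers must gain roughly the sum of its gaps, and Stage~I leaves too little potential for that.

\subsection{Convergence of the Mechanism}

The \textbf{settling time} $\tau_n$ is the last slot in which user $n$ changes its committed action, or $0$ if it never does.

\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg} from any initial profile, with the parameters of Section~\ref{sec:param}.
\begin{enumerate}
\item[(a)] In every instance of the model, even one that violates Assumptions \ref{a1}--\ref{a3}, almost surely all $\tau_n$ are finite and the final committed profile $\x^*$ is a pure Nash equilibrium.
\item[(b)] Under Assumptions \ref{a1}--\ref{a3}, the event $\Omega$ has probability at least $1-\delta$, and for all users $n$ and all $t\ge2$,
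\begin{equation}\label{eq:main}
\Pr\{\tau_n>t\mid\Omega\}\le C(\log t)^{2\kappa+5}\sqrt{\frac{\log(1/\delta)}{t}} .
\end{equation}
The constant $C$ depends only on $\eps$, the travel time, and the constants in the assumptions. It does not depend on $N$.
\item[(c)] Under Assumptions \ref{a1} and \ref{a2}, we have $\Phi(\x^*)\ge\max_{\x}\Phi(\x)-2J\eps N$ with probability at least $1-\delta-2e^{-N/\eps}$.
\end{enumerate}
\end{thm}

Appendix~\ref{app:main} contains the proof. In a round of epoch $k$, a user draws a trial with probability $1/(k+1)$. Hence the users' mixed strategies also converge to $\x^*$, which is the notion of convergence used in \cite[Theorem 2]{CH}.

Two consequences of (\ref{eq:main}) follow by union bounds. First, given $\Omega$, the committed action of user $n$ is an exact best response to the other committed actions at all times after $t$, except with probability at most $D+1$ times the bound in (\ref{eq:main}). Second, for fixed $\delta$, all users settle within $O(N^2\log^{4\kappa+10}N)$ slots with probability at least $1-2\delta$.

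\section{Limits on the Settling Time}\label{sec:lower}

We now show that the exponents above cannot be improved, and that better responses alone do not give a bound such as (\ref{eq:main}).

\begin{thm}\label{thm:lower}
For every $N\ge2$ there are two networks, each with two channels and fixed locations, that satisfy Assumptions \ref{a1}--\ref{a3} with absolute constants and have the following properties.
\begin{enumerate}
\item[(a)] In the first, the equilibrium is almost surely unique. Let any algorithm, possibly centralized, select a profile after observing $t\ge1$ slots. Each user's selected action differs from its equilibrium action with probability at least $1/(8\sqrt t)$, and the profile is an equilibrium with probability at most $\exp(-N/(8\sqrt t))$. Both bounds also hold conditionally on the channel states.
\item[(b)] In the second, the pure equilibrium is unique. Consider any process in which, at each step, some users switch to strict better responses to the current profile. From a suitable initial profile, at least half of the users need at least $N/4$ steps to reach their equilibrium actions.
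\end{enumerate}
\end{thm}

The constructions are in Appendix~\ref{app:lower}. Part (a) is a standard hypothesis testing argument. Part (b) adapts the chain examples of \cite{PV,Balliu} to this game.

\section{Conclusion}\label{sec:concl}

On interference graphs of polynomial growth, with bounded parameters and independent, unlikely near-ties, a user can learn its exact equilibrium action at the rate of an isolated user. This holds up to logarithmic factors and a failure probability $\delta$, whatever the size of the network.

It remains open whether the constant in (\ref{eq:main}) can be made moderate, and whether the growth condition can be removed. Also, Theorem~\ref{thm:main}(c) concerns the potential only. We have not shown that the equilibrium nearly maximizes the sum of the utilities.

\appendix

We use the fact that a user lies in at most $D^{2i}$ connected sets of size $i$. Indeed, each such set is traced by a walk of length $2(i-1)$ around a spanning tree.

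\subsection{Proof of Lemma \ref{lem:frame}, and a Bound on Faults}\label{app:frame}

Every throughput $Q_n$ is at least $Q_{\min}=\theta_{\min}B_{\min}p_{\min}(1-p_{\max})^D$. Put $\zeta'=\frac12\zeta Q_{\min}\min\{1,J/w_{\max}\}$. An average throughput within $\zeta'$ of $Q_n$ gives an estimate within $\zeta$ of $u_n$. Let $t_p$ be the number of slots in a period, so that $1/(t_p\zeta'^2)=O(1/(C_0k^2))$.

Call a period \emph{typical} if the idle fraction $\hat\theta_m$ of every channel is within $\zeta'/(2B_{\max})$ of $\theta_m$. Given the channel states before the period, any two of its slots $t\le t'$ satisfy
\[
\big|\E[(S_m(t)-\theta_m)(S_m(t')-\theta_m)]\big|\le(1-\omega)^{t'-t}.
\]
Hence $\E(\hat\theta_m-\theta_m)^2\le2/(\omega t_p)$. There are at most $A$ channels. By Chebyshev's inequality, the period is atypical with conditional probability $O(1/(C_0k^2))$, which is at most $\eta/2$ for large $C_0$. The event in the lemma is that at most $\eta L$ periods of the frame are atypical. By the Azuma--Hoeffding inequality, it fails with probability at most $e^{-\eta^2L/2}\le\sigma_k$.

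Now fix a channel-state sequence in this event, a typical period, and a joint action of $\B(n,1)$. The throughputs of $n$ in different slots are independent, with second moments at most $B_{\max}^2$. Their average has mean $Q_n\hat\theta_{a_n}/\theta_{a_n}$, which is within $\zeta'/2$ of $Q_n$. Apply Chebyshev's inequality and a union bound over at most $A^{D+1}$ joint actions. The period is then inaccurate with probability $O(1/(C_0k^2))$, which is at most $\eta$ for large $C_0$.

Different periods are conditionally independent. By Hoeffding's inequality, more than $2\eta L$ typical periods are inaccurate with probability at most $e^{-2\eta^2L}$. Each of the at most $2^{D+1}$ coin outcomes has probability at least $8\eta$, so it occurs fewer than $7\eta L$ times with probability at most $e^{-2\eta^2L}$. The frame is thus faulty with probability at most $2^{D+2}e^{-2\eta^2L}\le\sigma_k$. \qed

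We record a consequence. Let $\nu(n)$ be the total number of frames that are faulty for $n$. Given a channel-state sequence in $\Omega$, every $\psi:\N\to[0,1]$ and $z>0$ satisfy
\begin{equation}\label{eq:fault}
\E\exp\Big(z\sum_n\psi(n)\nu(n)\Big)\le\exp\big(\sigma e^{z\chi}\psi(\N)\big).
\end{equation}
To see this, color the users with $\chi=D^2+1$ colors so that users of one color are at distance at least $3$. Within a color class $Y$, the fault indicators are independent over users and frames. Since $e^{z\chi\psi(n)}-1\le\psi(n)e^{z\chi}$, we get $\E\exp(z\chi\sum_{n\in Y}\psi(n)\nu(n))\le\exp(\sigma e^{z\chi}\psi(Y))$. H\"older's inequality over the classes gives (\ref{eq:fault}).

Taking $z=s$ and $\psi=\mathbf 1_W$, and using $\sigma e^{s\chi}\le1$, we obtain
\begin{equation}\label{eq:nu}
\Pr\{\nu(W)>\eps|W|\}\le e^{(1-s\eps)|W|}\le e^{-|W|/\eps}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:cluster}}\label{app:cluster}

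The outside neighbors of a cluster $\Cl$ are inactive, so their actions are fixed throughout the round. Define a reference chain on $\Cl$ that uses the same random draws as the algorithm. It ignores any step in which two or more members draw trials, and it uses exact payoffs in (\ref{eq:test}). Call $\Cl$ safe if
\begin{enumerate}
\item[(i)] no step has two trials in $\Cl$;
\item[(ii)] in the reference chain, the left side of (\ref{eq:test}) never lies in $[-2\zeta_0,2\zeta_0]$;
\item[(iii)] the reference chain ends within $\alpha$ of the maximum of $\Psi_{\Cl}$.
\end{enumerate}
Since $3\eta<1/2$, the median in a frame that is not faulty is within $\zeta_0$ of the payoff. By induction over the steps, a safe cluster without faults follows the reference chain, and so succeeds.

It remains to bound five probabilities by $b=2^{-K}/5$ each. In a step with exactly one trial, the reference chain makes a Metropolis transition with a uniform user and a uniform action. This kernel is reversible for the law proportional to $e^{\beta\Psi_{\Cl}}$. Choose $\beta$ with $A^Ke^{-\beta\alpha}\le b$. Then this law gives mass at most $b$ to the states that violate (iii).

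One change alters $\Psi_{\Cl}$ by at most $2$. Hence each single-user transition, including staying put, has probability at least $e^{-2\beta}/(KA)$. All entries of the $K$-th power of the kernel are therefore at least $(e^{-2\beta}/(KA))^K$. By Doeblin's bound there is $H_0$, depending only on $K,A,\beta$, such that any number of transitions that is at least $H_0$ brings the chain within total variation distance $b$ of its stationary law.

Take $\pi\le1/(2K)$ and $H=\lceil H_1/\pi\rceil$. The number of steps with exactly one trial is binomial with mean at least $H_1/2$, and is independent of the embedded Metropolis chain. By Chernoff's bound we can choose $H_1$, independently of $\pi$, so that this number is below $H_0$ with probability at most $b$. Thus (iii) fails with probability at most $3b$.

Condition (i) fails with probability at most $HK^2\pi^2\le(H_1+1)K^2\pi$, which is at most $b$ for small $\pi$. Finally, $\Xi/\beta$ has density at most $\beta$. So (ii) fails with probability at most $4H\beta\zeta_0$, which is at most $b$ for small $\zeta_0$. \qed

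\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}

For neighbors $n,i$ we have $0\le\psi(n)-\min\{\psi(n),\psi(i)\}\le\alpha\psi(n)$. By (\ref{eq:F}), a change by $n$ that alters $F$ by $\Delta$ therefore alters $F_\psi$ by an amount within $\alpha\psi(n)$ of $\psi(n)\Delta$. Summation by parts gives the following rule.

\emph{Summation rule.} Let the users of a set $Y$ change one at a time, in order of decreasing $\psi$. If, for every $i$, the first $i$ changes together increase $F$ by at most $bi$, then all the changes together increase $F_\psi$ by at most $(b+\alpha)\psi(Y)$. Here $b$ may have either sign.

\emph{Proof of (\ref{eq:drift}).} Let a successful cluster end at $\y$, and let $Y$ be the set of its members that changed. By the definition of success, returning any $i\ge1$ users of $Y$ to their old actions increases $F$ by at most $\alpha-ci\le(\alpha-c)i$. The summation rule gives $F_\psi(\y)-F_\psi(\x)\ge(c-2\alpha)\psi(Y)$.

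For a failed cluster $\Cl$ with changed set $Y$, (\ref{eq:lip}) bounds the same difference below by $-\psi(Y)\ge(c-2\alpha)\psi(Y)-2\psi(\Cl)$. No edge joins two clusters, so these contributions add:
\[
F_\psi(\x')-F_\psi(\x)\ge(c-2\alpha)\mu-2\xi .
\]
The triangle inequality for $d_\psi$ gives $V_\lambda(\x')\le V_\lambda(\x)+\lambda\mu-(F_\psi(\x')-F_\psi(\x))$, and (\ref{eq:drift}) follows.

\emph{Proof of (\ref{eq:progress}).} Call a connected set $\Cl$ \emph{improvable} if $|\Cl|\le K_0$ and $\max\Psi_{\Cl}>F(\x)+\alpha$. Let $\Uu$ be the union of the improvable sets. We first show that
\begin{equation}\label{eq:U}
V_{c+3\alpha}(\x)\le\psi(\Uu).
\end{equation}
Fix $\y$, and let $Y^*=\{n\notin\Uu:y_n\ne x_n\}$. For $Y\subseteq Y^*$, let $\Delta(Y)$ be the increase in $F$ when exactly the users of $Y$ change from $\x$ to $\y$. We prove $\Delta(Y)\le(c+2\alpha)|Y|$ by induction on $|Y|$.

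For nonempty $Y$, let $Y_r$ be the ball of radius $r$ around one of its users in the subgraph induced by $Y$. Since $|Y_R|\le v(R)<(1+\alpha/2)^R$, some $r<R$ has $|Y_{r+1}\setminus Y_r|\le\alpha|Y_r|/2$. The set $Y_r$ is connected, has at most $K_0$ users, and is not improvable. Hence $\Delta(Y_r)\le(c+\alpha)|Y_r|$. Every edge between $Y_r$ and $Y\setminus Y_r$ has an end in $Y_{r+1}\setminus Y_r$, so (\ref{eq:F}) gives
\[
\Delta(Y)\le\Delta(Y_r)+\Delta(Y\setminus Y_r)+2|Y_{r+1}\setminus Y_r|\le(c+2\alpha)|Y| .
\]
By the summation rule, changing all of $Y^*$ increases $F_\psi$ by at most $(c+3\alpha)\psi(Y^*)$. By (\ref{eq:lip}), the remaining changes add at most $\psi(\Uu)$. This proves (\ref{eq:U}).

Now repeatedly select a remaining user of $\Uu$ of largest weight, and delete all users within distance $2K_0$ of it. The selected users $n_1,n_2,\dots$ satisfy $\sum_i\psi(n_i)\ge\psi(\Uu)/v(2K_0)$. Choose an improvable set $\Cl_i\ni n_i$ for each of them. The set $\Cl_i$ and its neighbors lie in $\B(n_i,K_0)$, and these balls are disjoint. The events that $\Cl_i$ is a cluster are thus independent, and each has probability at least $q^{(D+1)K_0}$.

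If $\Cl_i$ is a cluster, then it fails or one of its members ends the round with a new action. In either case it contributes at least $2^{-K_0}\psi(n_i)$ to $\mu+\xi$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, the conditional expectation in (\ref{eq:progress}) is at most
\[
\prod_i\big(1-q^{(D+1)K_0}2^{-K_0-1}\psi(n_i)\big)\le e^{-\rho\psi(\Uu)} .
\]
Together with (\ref{eq:U}), this proves (\ref{eq:progress}). \qed

\subsection{Proof of Lemma \ref{lem:stage1}}\label{app:stage1}

Let $\bar\mu_j$ and $\bar\xi_j$ be the sums of $\mu$ and $\xi$ over phase $j$. Put $\lambda_j=15j\alpha$, so that $\lambda_{j-1}=c_j-12\alpha$ and $\lambda_j=c_j+3\alpha$. Let $V^{(j)}$ be the value of $V_{\lambda_j}$ at the end of phase $j$, and let $V^{(0)}$ be the initial value of $V_0$.

\emph{Step 1: Failed clusters have small weight.} Let $\xi'$ be the weight of the unsafe clusters in one round. Put $b_i=2^{-K}$ for $i\le K$, and $b_i=1$ otherwise. By Lemma~\ref{lem:cluster}, any given distinct connected sets are all unsafe clusters with conditional probability at most $\prod_{\Cl}q^{|\Cl|}b_{|\Cl|}$. (If two of them overlap, the probability is zero.) Expand $e^{s\xi'}$ as the product of $1+(e^{s\psi(\Cl)}-1)$ over the unsafe clusters, and use $e^{s\psi(\Cl)}-1\le\psi(\Cl)e^{s|\Cl|}$. This gives
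\begin{align*}
\log\E[e^{s\xi'}\mid\text{history}]&\le\sum_{\Cl\text{ connected}}q^{|\Cl|}b_{|\Cl|}\psi(\Cl)e^{s|\Cl|}\\
&\le\psi(\N)\sum_{i\ge1}(D^2qe^s)^ib_i\le2^{1-K}Z|W| .
\end{align*}
The sum $X_1$ of $\xi'$ over the $PT$ rounds therefore satisfies $\E e^{sX_1}\le e^{|W|}$.

A safe cluster that fails has a member $n$ with a faulty frame in that round, and the cluster has weight at most $K2^K\psi(n)$. Such clusters have total weight at most $X_2=K2^K\sum_n\psi(n)\nu(n)$. By (\ref{eq:fault}) and the choice of $L_0$, we have $\E e^{sX_2}\le e^{|W|}$.

By Markov's inequality, each of $X_1$ and $X_2$ exceeds $\eps|W|/32$ with probability at most $e^{(1-4/\eps)|W|}\le e^{-3|W|/\eps}$. So the event
\[
\mathcal E=\Big\{\sum_j\bar\xi_j\le\eps|W|/16\Big\}
\]
fails with probability at most $2e^{-3|W|/\eps}$.

\emph{Step 2: Each phase has a moment with little gain left.} Sum (\ref{eq:drift}) over phase $j$ with $\lambda=\lambda_{j-1}$. Since $V_\lambda\ge0$, we obtain
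\begin{equation}\label{eq:moves}
10\alpha\bar\mu_j\le V^{(j-1)}+2\bar\xi_j .
\end{equation}
On $\mathcal E$, this and (\ref{eq:lip}) give $\bar\mu_j+\bar\xi_j\le Z|W|/\alpha$.

Say that phase $j$ \emph{stalls} if $V_{\lambda_j}>\eps|W|/16$ at the start of each of its rounds. Let $\Sigma_j$ be the sum of these $T$ values of $V_{\lambda_j}$. Iterating (\ref{eq:progress}) gives $\E\exp(\rho\Sigma_j-\bar\mu_j-\bar\xi_j)\le1$. By Markov's inequality and the choice of $T$,
\[
\Pr\{\mathcal E\text{ holds and phase }j\text{ stalls}\}\le\exp\Big(\frac{Z|W|}{\alpha}-\frac{\rho T\eps|W|}{16}\Big)\le\frac{e^{-3|W|/\eps}}{P}.
\]
Hence, with probability at least $1-3e^{-3|W|/\eps}\ge1-e^{-|W|/\eps}$, the event $\mathcal E$ holds and no phase stalls. Assume this from now on.

\emph{Step 3: Halving.} In phase $j$, take a round that starts with $V_{\lambda_j}\le\eps|W|/16$. Sum (\ref{eq:drift}) with $\lambda=\lambda_j$ from that round to the end of the phase. By (\ref{eq:moves}),
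\[
V^{(j)}\le\frac{\eps|W|}{16}+5\alpha\bar\mu_j+2\bar\xi_j\le\frac{\eps|W|}{16}+\frac{V^{(j-1)}}2+3\bar\xi_j .
\]
It follows that
\[
V^{(P)}\le2^{-P}Z|W|+\frac{\eps|W|}8+\frac{3\eps|W|}{16}\le\frac{7\eps|W|}{16}.
\]
Let $\y$ agree with $\x^0$ outside $W$. Since $\psi=1$ on $W$, changing its users one at a time shows that
\[
F(\y)-F(\x^0)\le F_\psi(\y)-F_\psi(\x^0)+\alpha|W|\le V^{(P)}+(15P+1)\alpha|W|\le\eps|W| .
\]
Thus $\Gamma(W)\le\eps|W|$. \qed

\subsection{Proof of Lemma \ref{lem:test}}\label{app:test}

For (a), fix an outcome of the neighbors' coins that produces the given profile. At least $7\eta L$ periods combine this outcome with heads for $n$. At most $3\eta L$ of them are inaccurate, and at most $3\eta L$ are discarded. So one of them is accurate and retained. The same holds for tails. The heads estimate exceeds the tails estimate by more than $2\zeta$, and each has error at most $\zeta$. The trial is therefore strictly better.

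For (b), let $u'$ and $u$ be the payoffs of the trial and the committed action. At most $\lfloor3\eta L\rfloor$ heads estimates lie below $u'-\zeta$, so all of these are discarded. Likewise, all tails estimates above $u+\zeta$ are discarded. Estimates of both kinds remain, and $(u'-\zeta)-(u+\zeta)>2\zeta$. \qed

\subsection{Proof of Lemma \ref{lem:movers}}\label{app:movers}

Let $W$ be a connected component of the movers, and take a time by which all its members have changed. The outside neighbors of $W$ keep their actions from $\x^0$ forever. The gains of the changes made by $W$ up to that time therefore sum to $F(\y)-F(\x^0)$, where $\y$ is the current profile on $W$ and equals $\x^0$ elsewhere.

A change without a fault gains at least $\gamma_n$, and any other change loses at most $1$. Since $\gamma_n\le1$, the changes of each $n\in W$ gain at least $\gamma_n-2\nu(n)$ in total. Hence
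\begin{equation}\label{eq:open}
\sum_{n\in W}\gamma_n\le\Gamma(W)+2\nu(W).
\end{equation}

Now fix a deterministic set $W$ of size $i$. Assumption~\ref{a3} gives
\[
\E e^{-\gamma_n/(3\eps)}=\int_0^\infty\Pr\{\gamma_n\le3\eps z\}e^{-z}\,dz\le3\phi\eps .
\]
By independence, $\Pr\{\sum_{n\in W}\gamma_n\le3\eps i\}\le(3e\phi\eps)^i$, and conditioning on $\Omega$ does not affect the gaps. Lemma~\ref{lem:stage1} and (\ref{eq:nu}) hold for every draw of the rate distributions. So $W$ satisfies (\ref{eq:open}) with probability at most
\[
2e^{-i/\eps}+(3e\phi\eps)^i\le(11\phi\eps)^i\le(8D^2)^{-i}.
\]
Summing over the connected sets of size $i>k$ that contain the given user, we obtain $\sum_{i>k}8^{-i}\le8^{-k}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Part (a).} Fix any instance, and repeat the proof of Lemma~\ref{lem:frame} with the actual parameters of that instance in the estimates. The two Chebyshev bounds are still $O(1/k^2)$, now with constants that depend on the instance. For large $k$ they are below $\eta/2$. Also, each coin outcome has probability at least $2^{-N}$, which exceeds $8\eta$ for large $k$. So a frame of epoch $k$ is faulty for some user with unconditional probability $O(\sigma_k)$. Since $\sum_k4^k\sigma_k<\infty$, almost surely only finitely many frames are faulty.

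After the last of them, each change strictly increases $F$, by Lemma~\ref{lem:test}(a). The committed profile is thus eventually a constant $\x^*$. Fix a user $n$ and an action $x_n'$. In the round of level $k$ of epoch $k$, user $n$ draws $x_n'$ while no neighbor draws a trial with probability at least $2^{-N}/((k+1)|\X_n|)$. These events are independent and their probabilities have an infinite sum. Almost surely, infinitely many of them occur. If $x_n'$ were a profitable deviation from $\x^*$, then Lemma~\ref{lem:test}(b) would force a change in an arbitrarily late epoch. Hence $\x^*$ is a Nash equilibrium.

\emph{Part (b).} We condition on $\Omega$, and bound the probability that $n$ changes after epoch $k$. Let $\B=\B(n,k)$. Let $\gamma'\le\gamma''$ be the two smallest gaps in $\B$, with $\gamma''=1$ if $\B=\{n\}$. Let $j$ be the least integer with $4\cdot2^{-j}<\gamma'$, so that $j\ge3$ and $2^{-j}\ge\gamma'/8$. Put
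\[
\Lambda=2^{D+3}Ak^2,\qquad z_k=192Ak\Lambda\,4^{-k}.
\]
We exclude four events.
\begin{enumerate}
\item User $n$ lies in a component of more than $k$ movers. By Lemma~\ref{lem:movers}, this has probability at most $8^{-k}$.
\item Some frame of epoch $k$ or later is faulty for a user of $\B$. This has probability at most $v(k)\sum_{l\ge k}4^l\sigma_l\le2v(k)4^{-k}$.
\item We have $\gamma'^2\gamma''<z_k$. Assumption~\ref{a3} gives $\E\gamma_l^{-1/2}\le1+\int_1^\infty\phi z^{-2}dz\le2\phi$. For distinct users $i$ and $l$, independence then gives
\[
\Pr\{\gamma_i^2\gamma_l<z_k\}\le\phi\sqrt{z_k}\,\E\gamma_l^{-1/2}\le2\phi^2\sqrt{z_k}.
\]
So this event has probability at most $2\phi^2v(k)^2\sqrt{z_k}$. The same bound covers the case $\B=\{n\}$.
\item If the third event does not occur, then $4^{k-j}\ge4^k\gamma'^2/64\ge3Ak\Lambda/\gamma''$. Thus $j\le k$, and level $j$ of epoch $k$ contains at least $2Ak/\gamma''$ disjoint blocks of $\Lambda$ consecutive rounds. Call a block \emph{complete} if each user of $\B$ draws each of its actions in some round of the block in which none of its neighbors draws a trial. The fourth event is that some block is incomplete. For a given user and action, a round qualifies with probability at least $2^{-D-1}/(kA)=4k/\Lambda$. The trial draws are independent of the gaps, so this event has probability at most $4^kv(k)Ae^{-4k}\le Av(k)2^{-k}$.
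\end{enumerate}
The four probabilities sum to $O(k^{2\kappa+3/2}2^{-k})$.

Suppose that none of the events occurs. If $n$ is not a mover, it has settled by the end of Stage~I. Otherwise its component $W$ of movers has at most $k$ users and lies in $\B$. From the start of epoch $k$, all changes in $W$ are strict improvements. The outside neighbors of $W$ never change, so these gains sum to at most $|W|\le k$.

Single out a user of $\B$ with gap $\gamma'$. The other users of $W$ gain at least $\gamma''$ per change, so together they make at most $k/\gamma''$ changes. While their actions are fixed, the singled-out user, if it lies in $W$, can improve at most $A-1$ times. Hence $W$ makes fewer than $A(k/\gamma''+1)\le2Ak/\gamma''$ changes from the start of epoch $k$ onward.

Some block therefore contains no change in $W$. This block is complete, and any profitable deviation in $W$ gains at least $\gamma'>4\cdot2^{-j}$. By Lemma~\ref{lem:test}(b), every member of $W$ is committed to a best response during this block. By Lemma~\ref{lem:test}(a), there can be no first later round in which a member of $W$ changes. So $n$ has settled by the end of epoch $k$.

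Stage~I lasts $O(L_0)$ slots. Level $l$ of epoch $k$ has $4^{k-l}$ frames, each of $k^3L_0$ periods of $O(k^24^l)$ slots, travel included. Epoch $k$ thus ends by slot $t_k=C_1k^64^k\log(1/\delta)$, for a constant $C_1\ge2$. If $t<t_1$, then (\ref{eq:main}) is trivial for large $C$. Otherwise take the largest $k$ with $t_k\le t$. Then $k=O(\log t)$ and
\[
2^{-k}\le2(k+1)^3\sqrt{C_1\log(1/\delta)/t}.
\]
Substituting these into $O(k^{2\kappa+3/2}2^{-k})$ proves (\ref{eq:main}).

\emph{Part (c).} In Stage~II only faulty changes can decrease $F$, each by at most $1$. Hence $F(\x^*)\ge F(\x^0)-\nu(\N)=\max F-\Gamma(\N)-\nu(\N)$. Apply Lemma~\ref{lem:stage1} and (\ref{eq:nu}) with $W=\N$, and recall that $\Pr\{\Omega\}\ge1-\delta$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In both networks let $p_n=1/2$, so that $w_n=w=\log2$. Let the channel states be i.i.d.\ with $\theta_1=\theta_2=1/2$.

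\emph{Part (a).} Place the users out of range of each other. Channel~1 has the constant rate $1/2$. Channel~2 gives user $n$ a Bernoulli rate with mean $B_n$, where the $B_n$ are independent and uniform on $[1/4,3/4]$. The gaps $w|\log(2B_n)|/J$ are independent with bounded density, so the assumptions hold. The equilibrium action of $n$ is determined by the sign of $B_n-1/2$.

Reveal to the algorithm all channel states, all contention decisions, and all $t$ rate samples of every user. For $0<z\le1/(8\sqrt t)$, the relative entropy between $t$ samples of mean $1/2+z$ and $t$ samples of mean $1/2-z$ is
\[
2tz\log\frac{1+2z}{1-2z}\le16tz^2\le\frac14 .
\]
By Pinsker's inequality, their total variation distance is below $1/2$. Given $|B_n-1/2|=z$, every guess of the sign is thus wrong with probability at least $1/4$. The event $|B_n-1/2|\le1/(8\sqrt t)$ has probability $1/(2\sqrt t)$, which gives the first bound.

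The posterior law of $(B_n)_{n\in\N}$ is a product, and the samples of different users are independent. All signs are therefore guessed correctly with probability at most $(1-1/(8\sqrt t))^N$. The channel states are independent of the rates, so conditioning on them changes neither bound.

\emph{Part (b).} Place the users on a line so that $G$ is the path $1,\dots,N$. Odd users prefer channel~1, and even users prefer channel~2. User $n$ has the constant rate $e^{b_n}$ on its preferred channel and $1$ on the other. The numbers $b_n\in[5w/4,7w/4]$ may be fixed or drawn independently. All gaps are at least $w^2/(4J)$, so the assumptions hold.

User~1 always gains at least $b_1-w>0$ in utility by moving to its preferred channel. If user $n-1$ is on its preferred channel, then user $n$ gains at least $b_n>0$ by moving to its own. So the unique pure equilibrium puts every user on its preferred channel.

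Start with every user on the other channel. An interior user whose two neighbors have not yet moved would gain $b_n-2w<0$ by moving. By induction on time, user $n$ cannot move before step $\min\{n,N+1-n\}$. This number is at least $N/4$ for at least half of the users. \qed

\end{document}
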